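# Active Learning via Regression When Only Large Regions Can Be Trusted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganju, Aiyer, Sriraman and Sridharan showed that regression-based active learning does not need realizability if the best fit from a convex class agrees with the Bayes classifier on every region of the input space, however small. We determine how far "every region" can be relaxed. Suppose agreement is required only on regions of mass at least $\rho$. For binary classification with squared loss and Massart noise, the minimax label complexity is $1+\sqrt{\rho^3/\epsilon}$, up to factors polynomial in the dimension and $\log(1/\epsilon)$. Exponential savings therefore survive up to $\rho\approx\epsilon^{1/3}$ and no further. With three or more labels the critical mass drops to $\epsilon$, so the original assumption is needed at essentially every scale.

## 1 Introduction

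We study how much must be assumed about a misspecified regression model for it to save labels in active classification. The learner has a convex class $\mathcal F$ of score functions and plentiful unlabeled data. It wants excess classification risk $\epsilon$ from few label queries.

Most guarantees for this problem assume realizability, meaning that $\mathcal F$ contains the true regression function. The work of [GASS25] replaces realizability by an agreement condition: the best-in-class function predicts the Bayes label, with a confidence controlled by the true margin. For passive learning they impose this condition once, on the whole distribution. For active learning they impose it on the best fit to *every* region of the input space. Under Massart noise, and for a class of dimension $d$, their algorithm then uses $\mathrm{poly}(d,\log(1/\epsilon))$ labels.

The second assumption is much stronger than the first. A misspecified model may behave well on all sizeable subpopulations and still fail when fitted to a tiny, adversarially chosen one. We therefore require agreement only on regions of mass at least $\rho$. The case $\rho=1$ is the passive assumption of [GASS25], and $\rho\to0$ is their active assumption.

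We first show that the passive assumption gives exactly a square-root saving: $\epsilon^{-1/2}$ labels are necessary and sufficient. For three or more labels, exponential savings are impossible unless $\rho$ is about $\epsilon$ or smaller. In this sense the multi-class theorem of [GASS25] cannot be improved.

Our main result is that two labels behave differently. The label complexity is $1+\sqrt{\rho^3/\epsilon}$, so exponential savings need the assumption only down to mass $\epsilon^{1/3}$. The learner must still resolve regions of mass close to $\epsilon$, on which the best fit may be wrong.

**Related Work:** The closest work is [GASS25]. It follows [HY19], who analyzed surrogate losses under realizability and left the general misspecified case open. Small uniform misspecification is treated in [ZN22]. If one assumes only that the Bayes classifier lies in the class, the label complexity under Massart noise is governed by the star number, and is of order $1/\epsilon$ for halfspaces [HY15]. See [PZ21] for misspecified classes of classifiers. Active regression [CP19, GKM+26] targets squared error instead of classification error. Subpopulations of mass at least $\rho$ are a standard object in distributionally robust learning [DN21]. We know of no earlier label complexity bound in terms of such a cutoff.

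Several of our tools are borrowed. Hiding one exceptional point among many goes back to [Das05], and information-theoretic lower bounds for active learning appear in [RR11]. Nearly orthogonal features are used to hide an index in [LSW20, ILTW26]. Our outer loop follows the improper epoch scheme of [GASS25], and its progress bound is the usual estimate of the disagreement coefficient of [FRSX21] for linear classes. Lemma 2 is the identity behind iteratively reweighted least squares [HW77]. The new ingredients are the two ways of making every large region reveal the hidden point (Propositions 1 and 3) and the list bound (Proposition 2).

## 2 Preliminaries

**Regression-Based Classification:** Examples $(x,y)$ are drawn from a distribution on $\mathcal X\times[K]$ with marginal $P$ and conditional probability vector $\eta(x)$. The class $\mathcal F$ is a closed convex set of measurable maps from $\mathcal X$ to the probability simplex. Its linear span $V$ has dimension at most $d$, so $\mathcal F$ is compact in the supremum norm. We use the squared loss and write $|\cdot|$ for the Euclidean norm.

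Let $\mathsf{gap}(v,c)=\max_{c'}v[c']-v[c]$, and let $\mathsf{margin}(v)$ be the difference between the two largest entries of $v$. The classifier $h_f$ predicts the largest coordinate of $f$, and $h^*=h_\eta$. The excess risk of $h$ is $\mathbb E\,\mathsf{gap}(\eta(x),h(x))$.

For $K=2$ we use the signed coordinate $f[1]-f[2]$. Then $y\in\{\pm1\}$, the functions $f$ and $\eta$ take values in $[-1,1]$, and the margin is $|\eta|$.

**Learning Protocol:** The learner knows $\mathcal F$ and the parameters below. It draws i.i.d. unlabeled points and adaptively queries at most $N$ of their labels. It may output any classifier. Our upper bounds do not assume that $P$ is known. Our lower bounds hold even if it is.

**Noise Conditions:** Massart noise with parameter $\gamma$ means $\mathsf{margin}(\eta(x))\ge\gamma$ almost surely. Tsybakov noise with exponent $\beta$ means $P[\mathsf{margin}(\eta(x))\le a]\le(8a)^\beta$ for all $a>0$.

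**Agreement on Large Regions:** For a measurable weight $q:\mathcal X\to[0,1]$, let $L_q(f)=\mathbb E[q\,|f-\eta|^2]$. Up to a constant, this is the weighted squared risk. Let $\psi:[0,1]\to[0,1]$ be nondecreasing.

**Assumption $\mathsf A(\rho,\psi)$.** *Whenever $\mathbb Eq\ge\rho$, every minimizer $f_q^*$ of $L_q$ over $\mathcal F$ satisfies*
$$\mathsf{gap}(f_q^*(x),c)\ge\psi(\mathsf{gap}(\eta(x),c))\tag{1}$$
*for every label $c$ and almost every $x$ with $q(x)>0$.*

For atomless $P$ it is equivalent to require this only for indicators of regions (Appendix D). Our hard instances satisfy (1) at all $x$, including those with $q(x)=0$.

Under Massart noise we write $\gamma_0=\min\{\gamma,\psi(\gamma)\}$ and assume $\gamma_0>0$. Throughout, $\epsilon,\delta\le1/2$, and $\tilde O$ hides factors polylogarithmic in $d,1/\gamma_0,1/\epsilon,1/\delta$. Lower bounds concern success probability $3/4$. They are asserted once the displayed factor involving $\rho$ exceeds a suitable constant.

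## 3 Prelude: A Lower Bound for Two Labels

We hide one positive point among $k$ rare points. The rest of the distribution carries a faint signal that identifies it. The signal is strong enough to steer the best fit on every large region, yet reading it costs as many labels as searching the rare points. We use a standard testing bound.

**Lemma 1.** *Let $k\ge2$, let $\eta_0,\dots,\eta_k$ share a marginal, and let $Z_1,\dots,Z_k$ be disjoint sets. Suppose that for all $x$ and all $i\ge1$,*
$$\mathrm{KL}(\eta_0(x)\,\|\,\eta_i(x))\le b\,(1/k+\mathbf 1\{x\in Z_i\}).$$
*Suppose also that no classifier has excess risk at most $\epsilon$ under two of $\eta_1,\dots,\eta_k$. Then a learner that succeeds under each of $\eta_1,\dots,\eta_k$ has $N\ge k/(16b)$.*

*Proof.* Let $\mathbb P_i$ be the law of the interaction under $\eta_i$, and let $N_i$ count the queries in $Z_i$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le b(N/k+\mathbb E_0N_i)$. The average over $i$ is at most $2bN/k$. The $k$ success events are disjoint, so Pinsker's inequality gives $3/4\le1/k+\sqrt{bN/k}$. ∎

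**Proposition 1.** *Let $k\ge2$, $t\in(0,1/2]$, $D=\lceil64\ln k\rceil$ and $\mu=16k\epsilon/t$. Suppose*
$$2^{16}Dk\mu\le\rho^3.$$
*Then there are a binary class with $d\le D+1$ and $k$ distributions satisfying $\mathsf A(\rho,a\mapsto a/2)$ on which every learner needs $N\ge k/(2t^2)$. The margin is $t/8$ on a set of mass $\mu$ and at least $3/8$ elsewhere.*

*Proof.* Choose unit vectors $u_1,\dots,u_k\in\mathbb R^D$ with $|\langle u_i,u_j\rangle|\le1/4$ for $i\ne j$. Normalized random sign vectors work, by Hoeffding's inequality.

Let $\mathcal X$ consist of the unit sphere, carrying mass $1-\mu$ uniformly, and further points $z_1,\dots,z_k$ of mass $\mu/k$ each. Put $r=t/(4\sqrt k)\le1/8$. The class consists of the functions
$$f_w(x)=\tfrac12+r\langle w,x\rangle\ \text{ on the sphere},\qquad f_w(z_j)=t\big(\langle w,u_j\rangle-\tfrac12\big),$$
for $|w|\le1$. Let $\eta_i=f_{u_i}$ on the sphere, $\eta_i(z_i)=t/8$, and $\eta_i(z_j)=-t/8$ for $j\ne i$.

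*The assumption holds.* Fix $q$ with $\mathbb Eq\ge\rho$ and a unit vector $v$. A coordinate of a uniform point on the sphere has density at most $\sqrt D/2$. So the slab $|\langle v,x\rangle|\le\rho/(4\sqrt D)$ has mass at most $\rho/4$. Since $\mu\le\rho/2$, the weight $q$ puts mass at least $\rho/4$ on the sphere outside this slab. Hence, under $\eta_i$,
$$L_q(f_w)\ge\frac{r^2\rho^3}{64D}\,|w-u_i|^2,\qquad L_q(f_{u_i})\le\mu t^2.$$
Every minimizer therefore has $|w-u_i|^2\le2^{10}Dk\mu/\rho^3\le1/64$. It follows that $f_w(z_i)\ge3t/8$ and that $f_w(z_j)\le-t/8$ for $j\ne i$. On the sphere, $f_w\ge3/8\ge\eta_i/2$. This proves (1) everywhere.

*Learning is hard.* The Bayes labels under $\eta_i$ and $\eta_j$ differ at $z_i$ and $z_j$, and a mistake at either point costs $2\epsilon$. Let $\eta_0$ equal $1/2$ on the sphere and $-t/8$ at every $z_j$. Two signed labels with means $s,s'\in[-5/8,5/8]$ have divergence at most $2(s-s')^2$. So Lemma 1 applies with $b=t^2/8$. ∎

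One factor of $\rho$ in this bound is the mass of the region. The other two are the squared width of a slab of that mass.

## 4 Label Complexity When Only Large Regions Can Be Trusted

We now show that no binary construction improves on the cube, and that three labels do.

**Active Learning Algorithm:** The learner keeps an unresolved region $H$ and labels at least half of it in each epoch. Let $\mathcal N$ be the set of classifiers induced by a $\gamma_0/4$-net of $\mathcal F$ in the supremum norm, with $|\mathcal N|\le(12/\gamma_0)^d$. Moving a score vector by $a$ changes each gap by at most $2a$. So under Massart noise, (1) with $q\equiv1$ shows that some member of $\mathcal N$ equals $h^*$ almost surely.

> **Algorithm 1.** Parameters: a mass $\mu\ge\epsilon$ and an accuracy $a\le1$. Set $\alpha=a^2/(1400d)$, $M=\lceil\log_2(1/\epsilon)\rceil$ and $H=\mathcal X$. Every step uses fresh data.
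>
> 1. Repeat at most $M$ times:
>    - Estimate $P(H)$ from $\tilde O(1/\mu)$ unlabeled points. Leave the loop if the estimate is at most $2\mu$.
>    - Draw $n_1=\tilde O(d/\alpha^2)$ points from $H$, and let $\|\cdot\|$ be their empirical $L_2$ seminorm.
>    - Let $H'$ be the set of $x\in H$ such that $|f(x)-f'(x)|\le a/4$ for all $f,f'\in\mathcal F$ with $\|f-f'\|^2\le40\alpha$.
>    - Fix the predictions on $H'$ by one of the two rules below. Replace $H$ by $H\setminus H'$.
> 2. Draw $\tilde O(d/(\gamma\epsilon))$ points and query those in $H$. On $H$, predict with the member of $\mathcal N$ that makes the fewest mistakes on them.

The *regression rule* fits $\mathcal F$ under the weight $\max\{\rho,\mathbf 1_H\}$. This enlarges $H$ until the assumption applies, and it costs about $\rho/\mu$ labels.

The *list rule* is for $K=2$. It learns $\eta$ only coarsely, from about $\rho^3/\mu$ random labels. It then lists the labelings of $H'$ that are compatible with this estimate and with the assumption, and tests them against one another. Appendix A gives the details.

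**Theorem 4.1 (Two labels).** *Let $K=2$.*

*(a) For every class $\mathcal F$ there is a learner that, under Massart noise and $\mathsf A(\rho,\psi)$, has excess risk at most $\epsilon$ with probability $1-\delta$. It uses polynomially many unlabeled points and*
$$N\le\mathrm{poly}\Big(d,\frac1{\gamma_0},\log\frac1{\epsilon\delta}\Big)\Big(1+\sqrt{\rho^3/\epsilon}\Big).$$

*(b) For $\gamma=1/16$ and $\psi(a)=a/2$, there is a class with $d=O(\log(1/\epsilon))$ on which every learner needs*
$$N=\Omega\Big(\sqrt{\rho^3/(\epsilon\log(1/\epsilon))}\Big).$$

**Theorem 4.2 (More labels).**

*(a) For every $K$, the same guarantee is attainable with $N=\tilde O\big(d^2\gamma_0^{-2}(1+\sqrt{\rho/\epsilon})\big)$.*

*(b) For $K\ge3$, $\gamma=1/16$ and $\psi(a)=a$, there is a class with $d=O(K+\log(1/\epsilon))$ on which every learner needs*
$$N=\Omega\Big(K^{-1}(\rho/\epsilon)^{\frac{K-2}{2K-2}}\Big).$$

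Thus, for $\rho=\epsilon^b$ and fixed $K$, a guarantee of $\mathrm{poly}(d,\log(1/\epsilon))$ labels is possible exactly when $b\ge1/3$ if $K=2$, and exactly when $b\ge1$ if $K\ge3$.

The constructions also show when the rate $\epsilon^{-2/(\beta+1)}$ of [GASS25, Corollary 1] survives under Tsybakov noise.

**Corollary 1.** *Assume Tsybakov noise with $\beta>1$ and $\mathsf A(\rho,a\mapsto a/2)$. Put $\rho_\epsilon=\epsilon^{\beta/(\beta+1)}$, and let constants depend on $\beta$ and $K$. If $\rho\le\rho_\epsilon$, then $\tilde O(d^2\epsilon^{-2/(\beta+1)})$ labels suffice. Conversely, there are classes with $d=O(\log(1/\epsilon))$ that require*
$$N=\Omega\Big(\epsilon^{-\frac2{\beta+1}}\Big(\frac{\rho}{\rho_\epsilon}\Big)^{\frac{\beta-1}{4\beta+3}}\Big)\quad\text{for }K\ge3,$$
$$N=\Omega\Big(\epsilon^{-\frac2{\beta+1}}\Big(\frac{\rho^3}{\rho_\epsilon\log(1/\epsilon)}\Big)^{\frac{\beta-1}{2\beta+1}}\Big)\quad\text{for }K=2.$$

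**Our Bounds vs. Prior Results:** Table 1 places our results between the two cases that were previously understood.

| Assumption | Lower bound | Upper bound |
|---|---|---|
| Bayes classifier in the class [HY15] | $1/\epsilon$ | $1/\epsilon$ |
| Agreement on the whole space | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| Agreement at mass $\ge\rho$, $K=2$ | $1+\sqrt{\rho^3/\epsilon}$ | $1+\sqrt{\rho^3/\epsilon}$ |
| Agreement at mass $\ge\rho$, $K\ge3$ | $1+(\rho/\epsilon)^{\frac{K-2}{2K-2}}$ | $1+\sqrt{\rho/\epsilon}$ |
| Agreement on all regions [GASS25] | $1$ | $1$ |

*Table 1: Worst-case label complexity under Massart noise with constant margin and fixed $K$, up to factors $\mathrm{poly}(d,\log(1/\epsilon))$.*

**Two Labels vs. Three:** With three labels, a score vector has two degrees of freedom. At a single input, $k$ candidate scores can lie on a parabola, each one an extreme point. That input alone then pins down the best fit, and there are no thin slabs to lose mass to.

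With two labels, scores lie on a line. A path of fits that moves from below $\eta(x)$ to above it must cross $\eta(x)$. If many inputs are crossed, some fit on the path is almost exact on a set of mass $\rho$. Adding that set to a small region makes the region large enough for the assumption, while barely changing its best fit. Proposition 2 turns this into a bound on the length of the list.

**The Role of the Dimension:** Testing all members of $\mathcal N$ against one another, as in Appendix A, costs $e^{O(d)}$ labels at constant $\gamma_0$ and $\delta$, whatever $\epsilon$ is. So the logarithmic dimension in our Massart lower bounds is necessary.

## 5 Discussion

The passage from one region to all regions in [GASS25] reflects a real cost of active learning. Under Massart noise, the mass at which the assumption can be cut off is $\epsilon^{1/3}$ for two labels and $\epsilon$ for more. Two questions remain.

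**Exact Rates in the Remaining Cases:** For $K\ge3$ we determine the critical mass under both noise models, but not the exact rate above it. The Massart exponents differ by $1/(2K-2)$. For two labels under Tsybakov noise we do not determine the critical mass.

**Efficient Algorithms:** The list rule is information-theoretic, and the polynomial in Theorem 4.1(a) has high degree. We do not know whether a regression oracle can attain the same dependence on $\rho$.

## References

[CP19] X. Chen and E. Price. Active regression via linear-sample sparsification. COLT, 2019.

[Das05] S. Dasgupta. Coarse sample complexity bounds for active learning. NeurIPS, 2005.

[DN21] J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.

[DWW51] A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

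[FRSX21] D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.

[GASS25] A. Ganju, S. Aiyer, V. Sriraman and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

[GKM+26] A. Gajjar, S. Kumar, A. Makkar, C. Musco and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.*, 1992.

[HW77] P. Holland and R. Welsch. Robust regression using iteratively reweighted least-squares. *Comm. Statist.*, 1977.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[HY19] S. Hanneke and L. Yang. Surrogate losses in passive and active learning. *Electron. J. Statist.*, 2019.

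[ILTW26] C. W. In, Y. Li, W. M. Tai and X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.

[LBW98] W. S. Lee, P. Bartlett and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory*, 1998.

[LSW20] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[PZ21] N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. COLT, 2021.

[RR11] M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. NeurIPS, 2011.

[ZN22] Y. Zhu and R. Nowak. Efficient active learning with abstention. NeurIPS, 2022.

## A Proof of Main Result (Theorem 4.1)

Part (b) is Proposition 1 with $t=1/2$ and $k=\lfloor c\sqrt{\rho^3/(\epsilon\log(1/\epsilon))}\rfloor$, for a small constant $c$.

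We turn to part (a). Each high-probability event below is given failure probability $\delta'=\delta/(CM)$, for a large constant $C$. The learner stops if it would exceed the stated budget.

The assumption weakens as $\rho$ grows, so we may take $\rho^3\ge\epsilon$. Run Algorithm 1 with $a=\gamma_0$ and $\mu=\sqrt{\rho^3\epsilon}$, and put
$$\lambda=3\rho,\qquad k=\lceil5\alpha^{-1}\ln(1/\epsilon)\rceil.$$
If $\lambda>10^{-3}\alpha^3k^{-4}$, then $1/\rho\le\mathrm{poly}(d,1/\gamma_0,\log(1/\epsilon))$, and Theorem 4.2(a) already gives the claim. Assume the opposite.

By Lemma 4, every epoch has $P(H)\ge\mu$, and Step 2 contributes excess risk at most $\epsilon/2$ using $\tilde O(d\gamma^{-1}\sqrt{\rho^3/\epsilon})$ labels. It remains to label each $H'$ with error mass at most $\epsilon/(2M)$.

**The List Rule:** Query the $n_1$ points drawn from $H$, and let $R:\mathcal F\to[0,4]$ be their empirical squared loss. By Hoeffding's inequality and a net,
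$$\big|R(f)-\mathbb E[(f(x)-y)^2\mid x\in H]\big|\le\alpha\quad\text{for all }f\in\mathcal F.\tag2$$

Draw an unlabeled sample $B$ from $P$, treating repeated points as distinct. Let $\nu$ be the uniform measure on $B$, and write $\nu[\cdot]$ for averages. For $g\in\mathbb R^B$ and $q\in[0,1]^B$, define
$$J_{g,q}(f)=\mu R(f)+\nu[q(f-g)^2],\qquad\mathcal M(g)=\bigcup_{q:\,\nu[q]\ge\lambda}\ \operatorname*{argmin}_{f\in\mathcal F}J_{g,q}(f).$$
Call $g$ and $g'$ *linked* if some $f\in\mathcal M(g)$ and $f'\in\mathcal M(g')$ satisfy $\|f-f'\|^2\le40\alpha$.

Let $\Phi$ consist of the functions in $V$, clipped to $[-1,1]$. Let $r_0$ be as in Proposition 2 below, so that $r_0^{-2}=O(k^{16}\alpha^{-4}\rho^3/\mu)$. Query $N_0=\tilde O(d/r_0^2)$ random examples, and write $\hat{\mathbb E}$ for their average. Call $g$ *plausible* if
$$\big|\nu[\varphi g]-\hat{\mathbb E}[\varphi(x)y]\big|\le r_0/2\quad\text{for all }\varphi\in\Phi.$$
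The class $\Phi$ has pseudo-dimension at most $d$. By (U) in Section A.3, the restriction $\eta_B$ of $\eta$ to $B$ is plausible once $|B|\ge N_0$. We also take $B$ large enough for Lemma 5 with $\xi=\alpha\mu$.

Finally, put $m=\lceil2\gamma^{-2}\ln(k/\delta')\rceil$. Draw $CM(m+\log(|\mathcal N|/\delta'))/\epsilon$ unlabeled points, and let $U$ be those that fall in $H'$. The *list* consists of the labelings $\sigma$ of $U$ that are realized by $\mathcal N$ and have a plausible *witness* $g$, meaning that
$$\sigma(x)f(x)\ge\gamma_0/2\quad\text{for all }x\in U\text{ and all }f\in\mathcal M(g).$$
For every two listed labelings that differ on at least $m$ points, query the first $m$ such points. Eliminate either labeling if it matches at most half of those labels. Predict on $H'$ with a member of $\mathcal N$ that realizes a survivor.

**The Bayes Labeling Is Listed:** Let $f$ minimize $J_{\eta_B,q}$, where $\nu[q]\ge\lambda$. Take $q'$ from Lemma 5, and set
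$$q^\dagger=\tfrac12q'+\frac{\mu}{2P(H)}\mathbf 1_H.$$
This weight takes values in $[0,1]$ and is positive on $H$. Its mass is at least $(\lambda-\xi)/2\ge\rho$.

By (2) and Lemma 5, $2L_{q^\dagger}$ is uniformly within $2\alpha\mu$ of $J_{\eta_B,q}$, up to an additive constant. So $f^*_{q^\dagger}$ minimizes $J_{\eta_B,q}$ to within $4\alpha\mu$. The growth inequality (3) below gives $\|f-f^*_{q^\dagger}\|^2\le4\alpha$. By (1) and the definition of $H'$, we get $h^*f\ge3\gamma_0/4$ almost everywhere on $H'$.

The set $\mathcal M(\eta_B)$ is separable in the supremum norm, so a single null set serves for all its members. Almost surely $U$ avoids that set, and $\eta_B$ is a witness for the Bayes labeling.

**The List Is Short:** Suppose two listed labelings have linked witnesses. The corresponding $f$ and $f'$ differ by at most $\gamma_0/4$ on $U$, so the two labelings coincide. By Proposition 2, any $k$ plausible vectors include a linked pair. Hence the list has fewer than $k$ members.

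**The Survivor Is Accurate:** The list does not depend on the labels of $U$. By Hoeffding's inequality, the Bayes labeling wins all its tests except with probability $ke^{-m\gamma^2/2}\le\delta'$. Every survivor then differs from it on fewer than $m$ points.

By a Chernoff bound and a union bound, every $h\in\mathcal N$ with $P(H'\cap\{h\ne h^*\})>\epsilon/(2M)$ differs from $h^*$ on at least $m$ points of $U$. So the chosen classifier has the required accuracy.

An epoch uses at most $n_1+N_0+k^2m$ labels, and $\rho^3/\mu=\sqrt{\rho^3/\epsilon}$. Drawing from $H$ by rejection costs at most $1/\mu$ unlabeled points per draw on average, so all unlabeled samples have polynomial size. ∎

### A.1 Bounding the Length of the List

This subsection and the next are deterministic and do not use the agreement assumption. We rely on a standard growth inequality. If $J$ is the square of a Euclidean seminorm $\|\cdot\|_*$ plus a convex function, and $b$ minimizes $J$ over $\mathcal F$, then
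$$J(f)\ge J(b)+\|f-b\|_*^2\quad\text{for all }f\in\mathcal F.\tag3$$
It applies to our objectives because $R-\|\cdot\|^2$ is affine.

**Proposition 2.** *Suppose $\alpha\le1/10$, $k\ge5\alpha^{-1}\ln(1/\lambda)$ and $\lambda\le10^{-3}\alpha^3k^{-4}$. Put*
$$\kappa=\sqrt{\frac{\alpha\mu}\lambda},\qquad p=\frac{\alpha}{20k^4},\qquad r=\frac{p^{3/2}\kappa}{90\lambda},\qquad r_0=\frac r{6k^2}.$$
*If $g_1,\dots,g_k\in\mathbb R^B$ satisfy $|\nu[\varphi(g_i-g_j)]|\le r_0$ for all $i,j$ and all $\varphi\in\Phi$, then two of them are linked.*

*Proof.* Suppose no two are linked. Apply Lemma 3 to every pair. Each exceptional set has measure at most $5\lambda+3r_0/r\le1/k^2$. So there are a set $G$ with $\nu(G)\ge1/2$ and functions $f_{ij}=f_{ji}\in\mathcal F$ such that, on $G$ and for all $i\ne j$,
$$\kappa<|g_i-g_j|\le r,\qquad|f_{ij}-g_i|\le2|g_i-g_j|.\tag4$$
In particular, on $G$ every $f_{ij}$ is within $3r$ of every $g_l$. Put $I_0=[g_1-3r,g_1+3r]$ and
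$$\Gamma(f)=r^{-2}\,\nu[\mathbf 1_G\operatorname{dist}(f,I_0)^2].$$
Then $\Gamma(f_{ij})=0$ for all pairs. Let $b_0$ minimize $R+\Gamma$ over $\mathcal F$.

*Step 1: a close pair that one fit overshoots.* Fix $x\in G$. At least $k/2$ of the values $g_i(x)$ lie weakly on one side of $b_0(x)$. Suppose they lie above it. Let $f^+$ be one of the $f_{ij}$ with the largest value at $x$, and for these indices put $\Delta_i=f^+(x)-g_i(x)$.

The numbers $\Delta_i$ are more than $\kappa$ apart, and $|\Delta_i|\le3r\le\kappa/\lambda$. At most two have $|\Delta_i|<\kappa$. Sort the others by their sign and by $\lfloor\alpha^{-1}\ln(|\Delta_i|/\kappa)\rfloor$. The number of classes is at most $2+2\alpha^{-1}\ln(1/\lambda)<k/2-2$. So there are two indices $i,j$ for which $\Delta_i,\Delta_j$ have the same sign and
$$|\Delta_i|>|\Delta_j|\ge\kappa,\qquad|g_i(x)-g_j(x)|\le\alpha|\Delta_i|.$$
If this sign were negative, then $|f_{ij}(x)-g_i(x)|\ge|\Delta_i|>2|g_i(x)-g_j(x)|$, contrary to (4). Writing $\Delta=f^+-g_i$, we conclude that at $x$,
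$$b_0\le g_i<g_j<f^+,\qquad g_j-g_i\le\alpha\Delta,\qquad\Delta\ge\kappa.\tag5$$
If the values lie below $b_0(x)$, we get the mirror image of (5).

There are at most $k^4$ choices for the side, the ordered pair $(i,j)$ and the function $f^+$. So one choice works on a set $S\subseteq G$ with $\nu(S)\ge1/(2k^4)$. By symmetry, assume that (5) holds on $S$.

*Step 2: a path of fits that crosses both.* Put $T=8/\alpha^2$, and for $t\in[0,T]$ define
$$\Lambda(f)=\frac{\nu[\mathbf 1_S\,(g_i-f)_+^2/\Delta^2]}{\nu(S)},\qquad\Psi_t=R+\Gamma+t\Lambda.$$
We have $\Psi_t(f^+)=R(f^+)\le4$. So $\min_{\mathcal F}\Psi_t$ is a continuous nondecreasing function of $t$ with values in $[0,4]$. Choose $0=t_0\le\dots\le t_n=T$, with $n=\lceil4/\alpha\rceil$, so that this minimum rises by at most $\alpha$ at each step. For $l\ge1$, let $b_l$ minimize $\Psi_{t_l}$.

Since $\Lambda(b_n)\le4/T=\alpha^2/2$, Markov's inequality gives $b_n\ge g_i-\alpha\Delta$ on at least half of $S$. For each such $x$, take the least $l\ge1$ with $b_l(x)\ge g_i(x)-\alpha\Delta(x)$. Then $b_{l-1}(x)\le g_i(x)$. This follows from (5) if $l=1$, and from minimality otherwise.

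One value of $l$ occurs on a set $S'$ with $\nu(S')\ge\nu(S)/(2n)\ge p$. Fix it, and put
$$\Psi=\Psi_{t_{l-1}},\qquad b=b_{l-1},\qquad b'=(1-2\alpha)b_l+2\alpha f^+.$$
On $S'$ we have $b'-g_i\ge-\alpha\Delta+2\alpha\Delta\ge g_j-g_i$. Therefore
$$b\le g_i<g_j\le b'\quad\text{on }S'.\tag6$$
Also $\Psi(b_l)\le\Psi_{t_l}(b_l)\le\Psi(b)+\alpha$ and $\Psi(f^+)\le4$. By convexity,
$$\Psi(u)\le\Psi(b)+9\alpha\quad\text{for every }u\text{ on the segment }[b,b'].\tag7$$

*Step 3: a set of mass $\lambda$ that is fitted almost exactly.* Both $\Gamma(b)$ and $\Gamma(b')$ are at most $4$, and $I_0$ has length $6r$. The triangle inequality gives $\nu[\mathbf 1_G(b'-b)^2]\le(10r)^2$. By Markov's inequality, $|b'-b|\le15r/\sqrt p$ on a set $S''\subseteq S'$ with $\nu(S'')\ge p/2$.

Let $g$ be either $g_i$ or $g_j$. By (6), each $x\in S''$ has a time $s\in[0,1]$ at which $(1-s)b(x)+sb'(x)=g(x)$. Divide $[0,1]$ into $\lfloor p/(6\lambda)\rfloor\ge p/(12\lambda)$ equal intervals. One of them contains the times of a set $E$ with $\nu(E)\ge3\lambda$.

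Let $u\in[b,b']$ correspond to the midpoint of that interval. On $E$,
$$|u-g|\le\frac{6\lambda}p\cdot\frac{15r}{\sqrt p}=\kappa.$$
So the weight $w=\lambda\mathbf 1_E/\nu(E)$ satisfies $w\le1/3$, $\nu[w]=\lambda$ and $\nu[w(u-g)^2]\le\alpha\mu$.

*Step 4: adding this set barely moves the fit.* Let $f$ minimize $\mu\Psi(f)+\nu[w(f-g)^2]$ over $\mathcal F$. Comparison with $u$, together with (7), gives $\Psi(f)\le\Psi(b)+10\alpha$. By (3), $\|f-b\|^2\le10\alpha$.

This objective has the form required by Lemma 2, with the intervals $I_0$ on $G$, $[g_i,\infty)$ on $S$, and $\{g\}$ on $E$. Each contains $g$. Their respective weights are at most
$$\frac\mu{r^2}=\frac{8100\lambda^3}{\alpha p^3}\le\frac13,\qquad\frac{\mu T}{\nu(S)\kappa^2}\le\frac{16k^4\lambda}{\alpha^3}\le\frac13,\qquad\frac13.$$
So $f$ minimizes $J_{g,q}$ for some $q$ with $w\le q\le1$, and hence $f\in\mathcal M(g)$.

Both $\mathcal M(g_i)$ and $\mathcal M(g_j)$ thus contain a point within $\sqrt{10\alpha}$ of $b$. So $g_i$ and $g_j$ are linked, a contradiction. ∎

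### A.2 Reweighting and Unlinked Pairs

**Lemma 2.** *Let $w_1,\dots,w_n\ge0$ be weights on $B$ with $\sum_sw_s\le1$. Wherever $w_s(x)>0$, let $I_s(x)$ be a closed interval containing $g(x)$. If $b$ minimizes*
$$\mu R(f)+\sum_s\nu[w_s\operatorname{dist}(f,I_s)^2]$$
*over $\mathcal F$, then $b$ minimizes $J_{g,q}$, where*
$$q=\sum_sw_s\frac{\operatorname{dist}(b,I_s)}{|b-g|}\in[0,1]$$
*and $0/0$ is read as $1$.*

*Proof.* When $g\in I$, the derivative of $u\mapsto\operatorname{dist}(u,I)^2$ equals $2(u-g)\operatorname{dist}(u,I)/|u-g|$. So the two convex differentiable objectives have the same gradient at $b$, and hence the same optimality condition there. ∎

**Lemma 3.** *In the setting of Proposition 2, let $g,g'$ be unlinked and put $e=g-g'$. Suppose $|\nu[\varphi e]|\le r_0$ for all $\varphi\in\Phi$. Then there is $b\in\mathcal F$ such that, outside a set of measure at most $5\lambda+3r_0/r$,*
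$$\kappa<|e|\le r,\qquad\max\{|b-g|,|b-g'|\}\le2|e|.$$

*Proof.* We bound three exceptional sets.

*The lower bound on $|e|$.* Suppose $\nu\{|e|\le\kappa\}\ge\lambda$. Choose $q$ supported on this set with $\nu[q]=\lambda$. Let $f$ and $f'$ minimize $J_{g,q}$ and $J_{g',q}$. Adding the two instances of (3) gives
$$\mu\|f-f'\|^2\le\nu\big[q\big((f-f')e-(f-f')^2\big)\big]\le\tfrac14\nu[qe^2]\le\tfrac14\alpha\mu.$$
This would link $g$ and $g'$. So $\nu\{|e|\le\kappa\}<\lambda$.

*The function $b$.* Let $I$ be the interval between $g$ and $g'$, and let $b$ minimize $\mu R(f)+\nu[\operatorname{dist}(f,I)^2]$. Apply Lemma 2 once with $g$ and once with $g'$. Both resulting weights are at least $1/2$ on the set $\{\operatorname{dist}(b,I)>|e|\}$. If this set had measure at least $2\lambda$, then $b$ would lie in $\mathcal M(g)\cap\mathcal M(g')$. So its measure is below $2\lambda$. Outside it, $b$ is within $2|e|$ of both $g$ and $g'$.

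*The upper bound on $|e|$.* The functionals $v\mapsto\nu[qev]$ on $V$, for $q\in[0,1]^B$ with $\nu[q]\ge\lambda$, form a compact convex set. If it contained zero, then $J_{g,q}-J_{g',q}$ would be constant for some such $q$, which would link $g$ and $g'$. By separation, there is $v\in V$ with
$$\nu[qev]>0\quad\text{whenever }\nu[q]\ge\lambda.\tag8$$
In particular, $\nu\{v=0\}<\lambda$. We may therefore rescale $v$ so that $\nu\{|v|<1\}\le2\lambda\le\nu\{|v|\le1\}$. Let $\varphi\in\Phi$ be the clipping of $v$.

Take $q=1$ on $\{ev<0\}$, $q=1/2$ on the rest of $\{|v|\le1\}$, and $q=0$ elsewhere. Then $\nu[q]\ge\lambda$, and (8) gives $\nu[(e\varphi)_-]\le\frac12\nu[(e\varphi)_+]$. Hence
$$\nu[|e\varphi|]\le3\nu[e\varphi]\le3r_0.$$
Since $|\varphi|=1$ outside a set of measure at most $2\lambda$, Markov's inequality gives $\nu\{|e|>r\}\le2\lambda+3r_0/r$. ∎

### A.3 Concentration Lemmas

We use two standard facts.

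**(U)** For a class of $[-1,1]$-valued functions of pseudo-dimension $m$, a sample of size $O(\xi^{-2}(m\log(2/\xi)+\log(1/\delta')))$ estimates all means to within $\xi$, with probability $1-\delta'$ [Hau92]. The same holds after multiplying the class by a fixed function bounded by $1$, since covering numbers do not increase.

**(B)** Consider a family of $m$ random variables with $|Z|\le4$ and $\mathbb EZ^2\le b\,\mathbb EZ$, where $b\ge1$. With probability $1-\delta'$, the member with the least empirical mean over $n$ draws has expectation at most $3\min\mathbb EZ+O(b\log(m/\delta')/n)$. This follows from Bernstein's inequality and a union bound.

**Lemma 4.** *With probability $1-O(M\delta')$, every epoch of Algorithm 1 that passes the stopping test has $P(H)\ge\mu$ and*
$$\big|\,\|f-f'\|^2-\mathbb E[|f-f'|^2\mid H]\,\big|\le\alpha\quad\text{for all }f,f'\in\mathcal F,\tag9$$
*and the final region has mass at most $4\mu$. Under Massart noise and $\mathsf A(\rho,\psi)$, Step 2 contributes excess risk at most $\epsilon/2$ and uses $\tilde O(d\mu/(\gamma\epsilon))$ labels.*

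*Proof.* By Chernoff bounds, the loop continues only if $P(H)\ge\mu$, and it stops early only if $P(H)\le4\mu$. Inequality (9) follows from Hoeffding's inequality and a net.

Choose $v_1,\dots,v_{d'}$, with $d'\le d$, that are orthonormal in $L_2(P(\cdot\mid H))$ and span $V$ modulo null functions. The null functions form a finite-dimensional space, so they vanish together outside one null set. For all other $x\in H$ and all $v\in V$,
$$|v(x)|^2\le\mathbb E[|v|^2\mid H]\sum_l|v_l(x)|^2.$$
By (9), on $H\setminus H'$ the sum exceeds $a^2/(16\cdot41\alpha)>2d$. Its conditional mean is $d'$. So each epoch at least halves $P(H)$, and after $M$ epochs $P(H)\le\epsilon\le\mu$.

For Step 2, apply (B) to $Z_h=\mathbf 1_H(\mathbf 1\{h\ne y\}-\mathbf 1\{h^*\ne y\})$ for $h\in\mathcal N$, with $b=1/\gamma$. The least expectation is zero. A Chernoff bound controls the number of points that fall in $H$. ∎

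**Lemma 5.** *Let $K=2$ and $|B|\ge\mathrm{poly}(d,1/\xi,\log(1/\delta'))$. With probability $1-\delta'$, every $q\in[0,1]^B$ has a counterpart $q':\mathcal X\to[0,1]$ with*
$$|\mathbb Eq'-\nu[q]|\le\xi,\qquad\sup_{f\in\mathcal F}\big|L_{q'}(f)-\nu[q(f-\eta)^2]\big|\le\xi.$$

*Proof.* The constant $1$ and the functions $(f-\eta)^2$ span a space of dimension $m=O(d^2)$. Take an Auerbach basis $T=(T_1,\dots,T_m)$ for the supremum norm. Then $|T_l|\le1$, and each of the spanning functions has coefficients bounded by $4$.

The convex sets $\{\mathbb E[q'T]\}$ and $\{\nu[qT]\}$ have support functions $\mathbb E\langle u,T\rangle_+$ and $\nu[\langle u,T\rangle_+]$. By (U), these differ by at most $\xi/(8m)$ for all $\|u\|_1\le1$. So every point of the second set is within $\xi/(4m)$ of a point of the first in the maximum norm. Expanding in the basis gives both claims. ∎

## B Three or More Labels (Theorem 4.2)

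### B.1 Upper Bound

Fix a weight $q$ with positive mass and an accuracy $\zeta\le1$. From $\tilde O(d/\zeta)$ labeled examples, drawn by rejection with weight $q$, we can find $\hat f\in\mathcal F$ with
$$\mathbb E[q\,|\hat f-f_q^*|^2]\le\zeta\,\mathbb Eq.\tag{10}$$
This is the usual fast rate for convex classes [LBW98]. Indeed, under the reweighted distribution, (3) shows that the excess squared loss $Z_f$ satisfies $\mathbb EZ_f^2\le8\,\mathbb E|f-f_q^*|^2\le8\,\mathbb EZ_f$. Applying (B) to a $\zeta/100$-net gives (10).

We may assume $\rho\ge\epsilon$. Run Algorithm 1 with $a=\gamma_0$ and $\mu=\sqrt{\rho\epsilon}$. In each epoch, use (10) with $q=\max\{\rho,\mathbf 1_H\}$ and $\zeta=\alpha/(1+\rho/\mu)$, and predict with $h_{\hat f}$ on $H'$.

Since $P(H)\ge\mu$, we have $\mathbb E[|\hat f-f_q^*|^2\mid H]\le\alpha$. By (9), $|\hat f-f_q^*|\le a/4$ on $H'$. By (1), $h_{\hat f}=h^*$ almost everywhere on $H'$. Together with Lemma 4, this gives excess risk at most $\epsilon$. The number of labels is
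$$\tilde O\Big(\frac{d^2}{\gamma_0^2}\Big(1+\frac\rho\mu\Big)+\frac{d\mu}{\gamma\epsilon}\Big),$$
which proves part (a). ∎

### B.2 Lower Bound

Part (b) follows from the next proposition with $t=1/2$ and $k=\lfloor cK^{-1}(\rho/\epsilon)^{(K-2)/(2K-2)}\rfloor$.

**Proposition 3.** *Let $K\ge3$, $k\ge2$, $t\in(0,1/2]$, $D=\lceil64\ln k\rceil$ and $\mu=16k\epsilon/t$. Suppose*
$$2^{10}K^2k^{K/(K-2)}\mu\le\rho.$$
*Then there are a class with $d\le D+K$ and $k$ distributions satisfying $\mathsf A(\rho,a\mapsto a)$ on which every learner needs $N\ge k/(4t^2)$. The margin is $t/8$ on a set of mass $\mu$ and at least $3/8$ elsewhere.*

*Proof.* In the construction of Proposition 1, replace the sphere by a single point $x_0$. The class will be the convex hull of functions $f_1,\dots,f_k$. At the points $z_j$, only labels $1$ and $2$ receive probability, and $f_i$ and $\eta_i$ have the signed values $f_{u_i}(z_j)$ and $\eta_i(z_j)$ used before.

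To define them at $x_0$, let
$$\pi=\Big(\tfrac34,\tfrac1{4(K-1)},\dots,\tfrac1{4(K-1)}\Big),\qquad\mathbf n=\frac{(1-K,1,\dots,1)}{\sqrt{K(K-1)}},\qquad r=\frac t{8K\sqrt k}.$$
The vectors with first coordinate zero and sum zero form a space of dimension $K-2$, orthogonal to $\mathbf n$. By a volume argument, it contains points $\theta_1,\dots,\theta_k$ of norm at most $1/2$ at mutual distance at least $s=\frac12k^{-1/(K-2)}$. Set
$$f_i(x_0)=\pi+r(\theta_i-|\theta_i|^2\mathbf n),\qquad\eta_i(x_0)=f_i(x_0)+r(\mathbf n+2\theta_i).$$
Both vectors sum to one and lie within $2r$ of $\pi$. So their entries are at least $1/(8K)$, and label $1$ leads by more than $1/2$. Each $f_i$ is an affine function of $(u_i,\theta_i,|\theta_i|^2)$, so $d\le D+K$.

*The function $f_i$ satisfies (1) under $\eta_i$.* At each $z_j$ it has the sign of $\eta_i$ and a larger absolute value, so none of its gaps is smaller. At $x_0$ and for $c\ne1$,
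$$\mathsf{gap}(f_i,c)-\mathsf{gap}(\eta_i,c)=r\big(\sqrt{K/(K-1)}+2\theta_i[c]\big)\ge0.$$

*It is the best fit on every large region.* At $x_0$, a direct computation gives $\langle f_i-\eta_i,f_j-f_i\rangle=r^2|\theta_j-\theta_i|^2$. At each of the rare points this inner product is at least $-t^2$. So for $\mathbb Eq\ge\rho$ and $j\ne i$,
$$\mathbb E[q\langle f_i-\eta_i,f_j-f_i\rangle]\ge\tfrac12\rho r^2s^2-\mu t^2=t^2\Big(\frac{\rho}{2^9K^2k^{K/(K-2)}}-\mu\Big)>0.$$
Hence $f_i$ is the unique minimizer of $L_q$ over the convex hull.

*Learning is hard.* Let $\eta_0(x_0)=\pi$, and keep $\eta_0(z_j)$ as before. Bounding KL by the $\chi^2$ divergence gives at most $8K(2r)^2\le t^2/(4k)$ at $x_0$. So Lemma 1 applies with $b=t^2/4$. ∎

## C Tsybakov Noise (Corollary 1)

**Upper Bound:** We may take $\rho=\rho_\epsilon$. Run the loop of Section B.1 with $\mu=\rho$ and $a=c\,\epsilon^{1/(\beta+1)}$, for a small constant $c$.

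On each $H'$, the predicted label has gap at most $a/2$ under $f_q^*$, and hence at most $a$ under $\eta$. This gap is nonzero only where the margin is at most $a$. So the regions $H'$ together contribute excess risk at most $a(8a)^\beta$.

In place of Step 2, apply (10) once more, with $q=\max\{\rho,\mathbf 1_H\}$ and $\zeta=a^2$. Here $P(H)\le4\rho$ and $\mathbb Eq\le5\rho$. By (1) and Cauchy–Schwarz, predicting with $h_{\hat f}$ on $H$ contributes at most
$$4\,\mathbb E[\mathbf 1_H|\hat f-f_q^*|]\le18\rho a.$$
The total is at most $\epsilon$ when $c$ is small, and the number of labels is $\tilde O(d^2/a^2)$.

**Lower Bounds:** In Propositions 1 and 3, take $t=(16k\epsilon)^{1/(\beta+1)}$. Then $\mu=t^\beta=(16k)^{\beta/(\beta+1)}\rho_\epsilon$, and the stated margins imply the Tsybakov condition. For $K\ge3$ and $K=2$ respectively, choose
$$k=\Big\lfloor c\Big(\frac\rho{\rho_\epsilon}\Big)^{\frac{\beta+1}{4\beta+3}}\Big\rfloor,\qquad k=\Big\lfloor c\Big(\frac{\rho^3}{\rho_\epsilon\log(1/\epsilon)}\Big)^{\frac{\beta+1}{2\beta+1}}\Big\rfloor.$$
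For small $c$ the hypotheses of the propositions hold, including $t\le1/2$. Here we use $K/(K-2)\le3$. The resulting bound is of order $k/t^2\asymp k^{(\beta-1)/(\beta+1)}\epsilon^{-2/(\beta+1)}$, as claimed. ∎

## D Comparing Regions and Weights

**Claim 1.** *If $P$ is atomless and $\mathsf A(\rho,\psi)$ holds for indicator weights, then it holds for all weights.*

*Proof.* Suppose that $\mathbb Eq\ge\rho$ and that a minimizer $f_q^*$ violates (1) on a set $E\subseteq\{q>0\}$ of positive mass. Lyapunov's convexity theorem, in the form of [DWW51], states that for finitely many bounded functions $T_l$ there is a set $Q$ with $\mathbb E[\mathbf 1_QT_l]=\mathbb E[qT_l]$ for all $l$.

Apply it to $1$, to $\mathbf 1_E$, and to a basis for the span of the functions $|f-\eta|^2$. Then $P(Q)\ge\rho$, $L_{\mathbf 1_Q}=L_q$ and $P(Q\cap E)>0$. So the same minimizer violates the assumption for the region $Q$. ∎

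Our hard instances become atomless if an irrelevant uniform coordinate is appended to $x$, and their proofs are unchanged. For atomless marginals, all our results therefore hold with the assumption stated for regions alone.
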